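# Nonparametric Identification of Dynamic Panel Models from a Single Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the nonparametric autoregressive panel model with additive fixed effects when each individual is observed at only two consecutive dates. Errors are independent of the fixed effect and the initial value, and the process is stationary given the fixed effect. No difference of the model equation is then available, nor any lagged instrument. We nevertheless determine exactly when the model is identified. The autoregressive function is taken to be stable and continuously differentiable. The unknown error distribution belongs to a class of light-tailed laws with a normal component, which contains all centered finite mixtures of normals. The distribution of the fixed effects is unrestricted. In this class, two waves identify the autoregressive function and both distributions unless the function is linear and the errors are normal. The exception can be recognized from the data: it occurs exactly when the change in the outcome is normal and independent of the sum of the two outcomes. We also derive the identified set in that case.

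*Key words and phrases:* Nonparametric identification, dynamic panel, fixed effects, stationary initial condition, two waves, entire functions.

*JEL classifications:* C14, C23

## 1 Introduction

Two observations per individual are usually regarded as too few to separate state dependence from unobserved heterogeneity. Consider

$$y_{i,t}=m(y_{i,t-1})+\mu_i+u_{i,t},$$

where $m$ is unknown and $\mu_i$ is a fixed effect. With two waves there is one equation per individual. Both the within transformation and first differencing leave nothing to estimate. This paper shows that two waves are nonetheless enough, except in one case, when the initial value is drawn from the individual's stationary distribution and some regularity conditions hold.

The model and the initial condition are those of Lee (2005, 2014), who develops a within-group series estimator for long panels. There, stationarity given $\mu_i$ serves to control temporal dependence. We ask how much it reveals about $m$ on its own.

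The existing results for short panels need more waves. In the linear model, the instruments of Anderson and Hsiao (1981) require three, as do the stationarity-based moments of Blundell and Bond (1998). The closest nonparametric result is that of Su and Lu (2013). They characterize $m$ by an integral equation of the second kind, derived from first differences, and they also need three waves. Hu and Shum (2012) identify much more general latent-state models from four or five waves under injectivity conditions. Two waves are known to suffice in static models; see Kotlarski (1967), Evdokimov (2010) and Chernozhukov et al. (2015). Those arguments use two equations that contain the same individual effect. To our knowledge, there is no corresponding result for an unknown autoregressive function.

We obtain three results. First, if the error distribution is known and mildly regular, and first moments exist, then $m$ solves an integral equation whose solution is unique up to a constant. Second, if the error distribution is unknown but has a normal component, then a stable $m$ is identified up to an affine term. The third and main result takes $m$ to be stable and continuously differentiable, and the errors to lie in a class that contains all centered finite normal mixtures. The entire model is then identified if and only if it is not linear with normal errors. None of these results uses an instrument or a completeness condition.

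The main theorem has the form of Reiersøl's (1950) theorem on errors in variables and of its nonparametric extension by Schennach and Hu (2013). Linear normal models play a similar role for additive noise models (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). In those problems the disturbances are independent of the true regressor. Here the composite error $\mu_i+u_{i,t}$ depends on the regressor, and the dependence is restricted only through an invariant distribution that has no closed form. Our proof therefore takes a different route, through the factorization of entire functions. We borrow the idea of a common right factor from Eremenko and Rubel (1996).

Section 2 sets out the model. Section 3 gives the identification theorems. Section 4 treats heavy-tailed errors and the exceptional case, and Section 5 concludes. The proofs are in the Appendix. From now on we drop the individual index, and $i$ denotes the imaginary unit. We write $\sim$ for equality in distribution, $C$ for a generic positive constant, and $a\asymp b$ when $a/b$ is bounded away from zero and infinity.

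## 2 Model

We observe the distribution of $(y_0,y_1)$, where

$$y_1=m(y_0)+\mu+u. \tag{1}$$

A *structure* $S$ consists of a Borel function $m$, the distribution function $F$ of $u$, and the joint distribution of $(y_0,\mu)$. Every structure is required to satisfy the following condition.

**Assumption S (stationarity)** *The error $u$ is independent of $(y_0,\mu)$, and $(y_1,\mu)\sim(y_0,\mu)$.*

Thus, given $\mu$, the initial value follows an invariant distribution of the Markov chain (1). The distribution of $\mu$ may be discrete, continuous or degenerate. We use the following conditions on $m$.

**Assumption M1 (stability)** *There are constants $0<c_1<1$ and $c_0$ such that $|m(y)|\le c_1|y|+c_0$ for all $y$.*

**Assumption M2 (smoothness and normalization)** *$m$ is continuously differentiable and $m(0)=0$.*

Assumptions S and M1 are implied by Assumptions E1 and E2 of Lee (2005), and the normalization in M2 is the one used there. Monotonicity of $m$ is not required.

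Two structures are *equivalent* if they generate the same distribution of $(y_0,y_1)$. A structure is *identified* in a class if no other member of the class is equivalent to it. It is *linear normal* if $m(y)=\rho y$ and $u$ is normal. Objects belonging to a second structure $\tilde S$ carry a tilde. The characteristic functions of $u$ and $y_0$ are $\phi$ and $\chi$.

Stationarity cannot simply be dropped. Without it, replacing $(m,\mu)$ by $(m+h,\ \mu-h(y_0))$ leaves the data unchanged for every function $h$.

## 3 Identification from Two Waves

### 3.1 Known error distribution

We begin with the case in which the role of stationarity is easiest to see. The regression of $\mu$ on $y_0$ must be the same function as the regression of $\mu$ on $y_1$. Substituting $\mu=y_1-m(y_0)-u$ into both gives an equation for $m$.

**Theorem 3.1 (Known error distribution)** *Let $F$ have mean zero and an almost everywhere positive density, and let $\phi$ be nonzero on a dense set. Suppose that M1 holds and $\mathbb E|y_0|+\mathbb E|\mu|<\infty$. Then $\tau(y)=\mathbb E[u\mid y_1=y]$ is determined by $F$ and the distribution of $y_1$, and*

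$$m(y)-\mathbb E[m(y_0)\mid y_1=y]=\mathbb E[y_1\mid y_0=y]-y+\tau(y)\quad\text{a.e.} \tag{2}$$

*Any solution of (2) that is integrable with respect to the law of $y_0$ equals $m$ plus a constant almost everywhere.*

The operator in (2) is the *backward* conditional expectation. Hansen and Scheinkman (1995) use stationarity and reverse time in a related way for Markov processes without individual effects. For normal errors, $\tau$ is $-\mathrm{var}(u)$ times the derivative of the log density of $y_1$. Equation (2) then determines $m$ once the error variance is given. What remains open is whether the data also determine that variance and, more generally, $F$.

### 3.2 Regularity conditions

For unknown $F$ we use the following conditions.

**Assumption U1 (normal component)** *$u\sim\sigma\varepsilon+w$ for some $\sigma>0$, where $\varepsilon$ is standard normal and independent of $w$.*

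**Assumption U2** *The characteristic function $\psi$ of $w$ satisfies, for some $\theta>0$ and every $\epsilon>0$,*

$$\int|\psi(t)|^{-\theta}e^{-\epsilon t^2}\,dt<\infty .$$

**Assumption U3 (tails)** *$\mathbb Ew=0$, and $\mathbb Ee^{cw^2}<\infty$ for some $c>0$.*

Neither $\sigma$ nor the distribution of $w$ is known, and $\sigma$ may be arbitrarily small. Assumption U2 says that $\sigma\varepsilon$ accounts for all the Gaussian decay of $\phi$. It allows $\psi$ to have real zeros.

**Proposition 3.2** *Every finite mixture of nondegenerate normal distributions with overall mean zero satisfies U1–U3.*

The number of components is unrestricted. The admissible errors are therefore weakly dense among all distributions with mean zero.

### 3.3 Unknown error distribution

The nonlinear part of $m$ is identified under very weak conditions.

**Theorem 3.3 (Identification up to an affine term)** *If two equivalent structures satisfy M1 and U1, then $\tilde m-m$ is almost everywhere equal to an affine function.*

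Kinks, jumps and curvature of $m$ are thus identified, and so is the hypothesis that $m$ is linear. No moment of $u$ or $\mu$ is needed. The main theorem settles the remaining slope. Let $\mathcal S$ be the class of structures that satisfy M1, M2 and U1–U3.

**Theorem 3.4 (Identification)** *A structure in $\mathcal S$ is identified in $\mathcal S$ if and only if it is not linear normal. A structure in $\mathcal S$ that is equivalent to a linear normal structure is itself linear normal.*

The idea of the proof is as follows. If two equivalent structures have different slopes, then in one of them $m(y_0)$ has a density that is an entire function. This remains true after weighting by $e^{ib\mu}$, for every real $b$. When $\mu$ is not degenerate, these conditions force $m^{-1}$ to be entire, and a comparison of growth rates makes it affine. Degenerate $\mu$ requires a separate argument. Normality of the errors then follows as in the classical linear theory.

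The exception has an observable description.

**Corollary 3.5 (Observable criterion)** *A structure in $\mathcal S$ fails to be identified in $\mathcal S$ if and only if $y_1-y_0$ is normally distributed and independent of $y_0+y_1$.*

In particular, within $\mathcal S$, a non-normal cross section of changes guarantees identification.

**Remark 3.6** Lee's (2005) Monte Carlo study has five designs, all with normal errors. Under a stationary start, two waves identify each of the four nonlinear designs. They do not identify the linear benchmark.

**Remark 3.7** One wave never suffices in $\mathcal S$. By S and U1, $y_0\sim\alpha+\sigma\varepsilon$ with $\alpha=m(y_0)+\mu+w$ independent of $\varepsilon$. For every $|\rho|<1$, this is also the marginal distribution of the linear normal structure with slope $\rho$, fixed effect $(1-\rho)\alpha$ and error variance $(1-\rho^2)\sigma^2$.

## 4 Extensions

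### 4.1 Heavy-tailed errors

For the identification of $m$, the tail condition is needed only when $m$ is real analytic.

**Theorem 4.1 (Heavy tails)** *Let two equivalent structures satisfy M1, M2, U1 and U2. If $m$ is not real analytic on $\mathbb R$, then $\tilde m=m$.*

This covers, for example, every stable nonlinear natural cubic spline with $m(0)=0$, with errors that are the sum of a normal and a Cauchy variable.

### 4.2 The linear normal model

**Proposition 4.2 (Identified set)** *Let $S\in\mathcal S$ be linear normal with slope $\rho$. Put $\delta=\mathrm{var}(u)/(1+\rho)$, and let $\omega^2\ge0$ be the largest variance of a normal convolution factor of the law of $\mu/(1-\rho)$. Define $\bar\rho$ by*

$$\frac1{1-\bar\rho}=\frac1{1-\rho}+\frac{\omega^2}{\delta}.$$

*The structures in $\mathcal S$ equivalent to $S$ are linear normal. There is exactly one for each slope $\tilde\rho\in(-1,\bar\rho\,]$, and there are no others. The one with slope $\tilde\rho$ has error variance $\delta(1+\tilde\rho)$.*

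Even in the exceptional case, two waves give a sharp upper bound on persistence. The bound equals $\rho$ when the fixed effects have no normal component.

## 5 Concluding Remarks

In the class considered here, a stationary initial condition makes one transition sufficient to separate state dependence from heterogeneity, and the linear normal model is the only exception. The results concern identification, and we claim no rate of estimation. Identification should be expected to be weak near the linear normal model. We do not know whether Theorem 3.4 remains true for errors without a normal component, or for functions $m$ that are merely measurable.

## Appendix A: Mathematical Proofs

### A.1 Useful lemmas

We first fix notation. Let

$$\Lambda(t,s)=\mathbb Ee^{ity_0+is\mu},\qquad A(t,b)=\mathbb Ee^{itm(y_0)+ib\mu}.$$

Assumption S gives

$$\Lambda(t,s)=\phi(t)A(t,s+t). \tag{a1}$$

Under U1, the density $f$ of $u$ is positive on $\mathbb R$. It extends to an entire function with $|f(x)|\le C\exp\{(\mathrm{Im}\,x)^2/2\sigma^2\}$. Integrating along vertical segments shows that $F$ is entire and obeys the same bound with an extra factor $1+|\mathrm{Im}\,x|$. For complex $x$ and real $s$, define

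$$p(x,s)=\mathbb E\big[e^{is\mu}f(x-m(y_0)-\mu)\big],\qquad P_s(x)=\mathbb E\big[e^{is\mu}F(x-m(y_0)-\mu)\big]. \tag{a2}$$

These functions are entire in $x$, of order at most two, and bounded on horizontal strips. Also, $p$ is jointly continuous. By stationarity, $P_s(x)=\mathbb E[e^{is\mu}\mathbf 1\{y_0\le x\}]$ for real $x$, with derivative $p(x,s)$. In particular, $p(\cdot,0)$ is the density of $y_0$, and it is positive.

The measure $\mathbb E[e^{isy_1};\,y_0\in dx]$ is determined by the data and has density $\phi(s)e^{ism(x)}p(x,s)$. Equivalent structures that satisfy U1 therefore obey

$$\tilde\phi(s)e^{is\tilde m(x)}\tilde p(x,s)=\phi(s)e^{ism(x)}p(x,s). \tag{a3}$$

Both sides are continuous in $s$, so (a3) holds for all $s$ when $x$ is outside a single null set. If $\tilde m(y)=m(y)+\eta y$, then (a3) gives

$$\tilde\phi(s)\tilde\Lambda(t,s)=\phi(s)\Lambda(t-\eta s,s). \tag{a4}$$

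Besides Hadamard's factorization theorem and the uniformization theorem, we use five classical facts.

**(F1)** A nonconstant entire function of order $\varrho$ has at most $2\varrho$ distinct finite asymptotic values (Ahlfors, 1930).

**(F2)** If $L$ and $g$ are nonconstant entire functions and $L\circ g$ has finite order, then $g$ is a polynomial or $L$ has order zero (Pólya, 1926). If $g$ is a polynomial of degree $d$, the order of $L\circ g$ is $d$ times the order of $L$.

**(F3)** A continuous function on a plane domain that is holomorphic off its zero set is holomorphic (Radó's theorem; Rudin, 1987, Chapter 12).

**(F4)** An irreducible one-dimensional analytic subset of $\mathbb C^2$ is the image of a connected Riemann surface under a holomorphic map that is injective off a countable set (normalization; Chirka, 1989).

**(F5)** Let $V_1,V_2$ be nonconstant entire functions. There are a Riemann surface $X$, a holomorphic surjection $\Phi:\mathbb C\to X$, and holomorphic functions $H_1,H_2$ on $X$ with $V_j=H_j\circ\Phi$, such that $(H_1,H_2)$ takes equal values at only countably many pairs of distinct points.

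Fact (F5) is Weierstrass's analytic configuration (Weyl, 1955, §§2–3). Each germ of $(V_1,V_2)$ factors through an injective germ of a curve in $\mathbb C^2$, unique up to reparametrization. The map $\Phi$ sends a point to this injective germ. Two different injective germs with a common center meet only at that center, so the exceptional pairs are isolated.

The first three lemmas are elementary.

**Lemma A.1** *Let $a(t)$ be the Fourier transform of a complex measure, with $|a|\le1$. Suppose that*

$$|a(t)|\prod_{j=1}^n|\psi_j(a_jt+b_j)|\le Ce^{-ct^2},$$

*where $c>0$, the constants $a_j\neq0$ and $b_j$ are real, and each $\psi_j$ is a characteristic function as in U2. Then the measure has a density that is bounded on $\mathbb R$ and extends to an entire function of order at most two.*

**Lemma A.2** *Let $Y$ have a positive continuous density, and let $g$ be continuously differentiable. If $g(Y)$ has a bounded density, then $g'$ has no zero.*

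For a function $K$ and $k>0$, write $K^{[k]}(t)=kK(t/k)$. We call $Y$ sub-Gaussian if $\mathbb Ee^{cY^2}<\infty$ for some $c>0$.

**Lemma A.3** *Let $Y_1,Y_2$ be sub-Gaussian and unbounded above, with cumulant generating functions $K_1,K_2$. If $\mathbb P(Y_2>x)\asymp\mathbb P(Y_1>x)^k$ as $x\to\infty$ for some $k>0$, then $K_2(t)=K_1^{[k]}(t)+O(\log t)$ as $t\to\infty$.*

We say that a structure has *Property R* if two conditions hold. First, $m$ is a real-analytic bijection of $\mathbb R$ whose derivative has no zero. Second, for each real $b$, the function $P_b\circ m^{-1}$ extends to an entire function $R_b$ of order at most two.

**Lemma A.4** *Let two equivalent structures satisfy M2, U1 and U2, with $\tilde m(y)-m(y)=\eta y$ and $\eta\ne0$. Then at least one of them has Property R.*

The next two lemmas concern a single structure. They are the core of the argument.

**Lemma A.5** *Let $S$ satisfy M1, U1 and U3. Suppose that $m$ is a continuous bijection of $\mathbb R$ and that $\mu$ is not degenerate. Then only countably many pairs of distinct complex numbers $x,x'$ satisfy $P_b(x)=P_b(x')$ for all real $b$.*

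**Lemma A.6** *If, in addition, $S$ has Property R, then $m$ is affine.*

The last lemma covers a degenerate fixed effect.

**Lemma A.7** *Under the hypotheses of Lemma A.4, if $\mu$ is degenerate, then $m$ is affine.*

### A.2 Proofs of the lemmas in A.1

**Proof of Lemma A.1** Since $|\psi_j|\le1$, the condition in U2 persists when $\theta$ is reduced. Choose $\theta\in(0,1]$ such that it holds with exponent $n\theta$ for every $\psi_j$. Then

$$|a(t)|\le|a(t)|^\theta\le Ce^{-\theta ct^2}\prod_j|\psi_j(a_jt+b_j)|^{-\theta}.$$

Hölder's inequality gives $\int|a(t)|e^{c't^2}dt<\infty$ with $c'=\theta c/2$. Fourier inversion yields an entire density bounded by $C\exp\{(\mathrm{Im}\,z)^2/4c'\}$. ∎

**Proof of Lemma A.2** Suppose $g'(x_0)=0$. The event $|Y-x_0|\le\epsilon$ has probability of exact order $\epsilon$. On this event, $g(Y)$ lies in an interval of length $o(\epsilon)$. Hence $g(Y)$ has no bounded density. ∎

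**Proof of Lemma A.3** Let $T_j(t)=\sup_{x\ge0}\{tx+\log\mathbb P(Y_j>x)\}$. The assumed comparison of tails extends to all $x\ge0$, so $T_2=T_1^{[k]}+O(1)$. For $t>0$, Markov's inequality gives $T_j(t)\le K_j(t)$. Conversely, $\mathbb P(Y_j>x)\le Ce^{-cx^2}$ for some $c>0$. Splitting the integral at $x=2t/c$ gives

$$e^{K_j(t)}\le1+t\int_0^\infty e^{tx}\,\mathbb P(Y_j>x)\,dx\le C+Ct^2e^{T_j(t)}.$$

Since $T_j(t)\ge\log\mathbb P(Y_j>0)>-\infty$, we obtain $K_j=T_j+O(\log t)$. ∎

**Proof of Lemma A.4** Combining (a1) and (a4),

$$\tilde\phi(s)\tilde\phi(t)\tilde A(t,s+t)=\phi(s)\phi(t-\eta s)A(t-\eta s,\,s+t-\eta s). \tag{a5}$$

Fix $b$ and put $s=b-t$. Use $|A|\le1$, $|\phi(t)|\le e^{-\sigma^2t^2/2}$ and $\tilde\phi(t)=e^{-\tilde\sigma^2t^2/2}\tilde\psi(t)$. This gives

$$|\tilde A(t,b)|\,|\tilde\psi(t)\tilde\psi(b-t)|\le C\exp\{-\tilde\kappa t^2/2+C|t|\},\qquad\tilde\kappa=\sigma^2\{1+(1+\eta)^2\}-2\tilde\sigma^2,$$

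where $C$ may depend on $b$. Interchanging the structures gives the same bound for $A$ and $\psi$, with

$$\kappa=\tilde\sigma^2\{1+(1-\eta)^2\}-2\sigma^2.$$

If both $\kappa$ and $\tilde\kappa$ were nonpositive, we would have

$$4\ge\{1+(1+\eta)^2\}\{1+(1-\eta)^2\}=4+\eta^4,$$

which is false. By symmetry, assume $\kappa>0$.

By Lemma A.1, each measure $\mathbb E[e^{ib\mu};\,m(y_0)\in dz]$ has an entire density of order at most two that is bounded on $\mathbb R$. Take $b=0$. Lemma A.2 shows that $m'$ has no zero. An entire probability density has support $\mathbb R$, so $m$ is onto.

Now $P_b(m^{-1}(z))$ equals $\mathbb E[e^{ib\mu}\mathbf 1\{m(y_0)\le z\}]$ if $m$ is increasing, and the same expression with $\ge$ if $m$ is decreasing. It therefore extends to an entire function $R_b$ of order at most two. Finally, $m^{-1}=P_0^{-1}\circ R_0$ is real analytic because $P_0'>0$ on $\mathbb R$. So is $m$. ∎

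**Proof of Lemma A.5** Choose disjoint compact intervals $B_1,B_2$ with $\mathbb P(\mu\in B_j)>0$. Define

$$V_j(x)=\mathbb E[F(x-m(y_0)-\mu)\mid\mu\in B_j].$$

Each $V_j$ is entire, of order at most two, and bounded on horizontal strips. On $\mathbb R$ it is the strictly increasing distribution function of $y_0$ given $\mu\in B_j$.

Suppose that $P_b(x)=P_b(x')$ for all $b$. By (a2) and uniqueness of Fourier transforms, the bounded variables $F(x-m(y_0)-\mu)$ and $F(x'-m(y_0)-\mu)$ have the same conditional expectation given $\mu$. Hence $V_j(x)=V_j(x')$ for $j=1,2$. It thus suffices to show that the map $\Phi$ that (F5) attaches to $(V_1,V_2)$ is injective.

[Step 1] The surface $X$ is not compact, because $H_1$ is nonconstant. Its universal cover is not the disc, by Liouville's theorem applied to a lift of $\Phi$. Hence $X$ is $\mathbb C$ or $\mathbb C\setminus\{0\}$. Lifting $\Phi$ to the universal cover, we can write

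$$V_j=L_j\circ g,\qquad j=1,2,$$

with $g$ and $L_j$ entire. In the first case $g=\Phi$. In the second case $L_1$ is periodic.

The function $V_1$ has no period. A real period contradicts monotonicity, and a nonreal period would make $V_1$ bounded on $\mathbb C$. So if $g$ is affine, the second case is excluded and $\Phi=g$ is injective. We show that $g$ is affine.

[Step 2] Suppose that $g$ is a polynomial of degree $d$. Along the curves $g(x)$, $x\to\pm\infty$, the function $L_1$ has the asymptotic values $1$ and $0$. By (F1) its order is at least one, so $d\le2$ by (F2).

If $d=2$, then $V_1(c-x)=V_1(x)$ for some complex $c$. Conjugation gives $V_1(\bar c-x)=V_1(x)$ as well. A real $c$ contradicts monotonicity, and a nonreal $c$ produces the period $c-\bar c$. Hence $d=1$.

[Step 3] Suppose that $g$ is transcendental. By (F2) and (F1), $L_1$ has order zero and no finite asymptotic value. The cluster set of $g(x)$ in the Riemann sphere, as $x\to+\infty$, is connected. It lies in the countable set $L_1^{-1}(1)\cup\{\infty\}$, so it is a single point $w_+$. This point is finite, since otherwise $1$ would be an asymptotic value of $L_1$.

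Both $1-L_1$ and $1-L_2$ vanish at $w_+$ to finite positive orders. The same reasoning applies at $-\infty$. Hence there are $k_+,k_->0$ such that

$$1-V_2\asymp(1-V_1)^{k_+}\ \text{ at }+\infty,\qquad V_2\asymp V_1^{k_-}\ \text{ at }-\infty. \tag{a6}$$

It remains to show that (a6) is incompatible with stationarity.

[Step 4] Continue the chain (1) with independent copies $u_1,u_2,\dots$ of $u$. Given $\mu\in B_j$, we have $y_n\sim y_0$ and, by M1,

$$|y_n|\le c_1^n|y_0|+\sum_{r<n}c_1^r(C+|u_{n-r}|).$$

Letting $n\to\infty$ shows that $|y_0|$ is conditionally stochastically dominated by $\sum_{r\ge0}c_1^r(C+|u_{r+1}|)$. This sum is sub-Gaussian by U3 and Jensen's inequality. So $y_0$ and $m(y_0)$ are sub-Gaussian given $\mu\in B_j$. Let $K_j$ and $M_j$ be their conditional cumulant generating functions, and let $K_u$ be the cumulant generating function of $u$. Stationarity gives

$$K_j(t)=M_j(t)+K_u(t)+t\beta_j(t)\quad\text{for some }\beta_j(t)\in B_j. \tag{a7}$$

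Because $m$ is a monotone bijection, (a6) also holds for the conditional distributions of $m(y_0)$, with exponents $l_+$ and $l_-$. Here $l_\pm=k_\pm$ if $m$ is increasing, and $l_\pm=k_\mp$ if $m$ is decreasing. Apply Lemma A.3 to $\pm y_0$ and $\pm m(y_0)$, and substitute into (a7). As $t\to\pm\infty$,

$$\big(M_1^{[k_\pm]}-M_1^{[l_\pm]}\big)(t)+\big(K_u^{[k_\pm]}-K_u\big)(t)=t\{\beta_2(t)-\beta_1(t/k_\pm)\}+O(\log|t|). \tag{a8}$$

The intervals $B_1$ and $B_2$ are compact and disjoint. The absolute value of the right side is therefore of exact order $|t|$.

If $K$ is convex and $K(0)=0$, then $K^{[k]}(t)$ is nonincreasing in $k$. Apply this to $M_1$ and to $K_u(t)-\sigma^2t^2/2$. The first term in (a8) is nonpositive if $k_\pm\ge l_\pm$ and nonnegative if $k_\pm\le l_\pm$. The second term is

- at most $-\sigma^2t^2(1-1/k_\pm)/2$ if $k_\pm>1$;
- zero if $k_\pm=1$;
- at least $\sigma^2t^2(1/k_\pm-1)/2$ if $k_\pm<1$.

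If $k_+=l_+$, the left side of (a8) at $+\infty$ is either zero or at least of order $t^2$ in absolute value. This is impossible. So $m$ is decreasing, $l_\pm=k_\mp$, and $k_+\ne k_-$.

At the end that has the larger exponent, the first term is nonpositive. That exponent must then be at most one. At the other end the first term is nonnegative, so the smaller exponent must be at least one. This contradiction shows that $g$ is not transcendental. ∎

**Proof of Lemma A.6** Write $\ell=m^{-1}$. The set

$$\Gamma=\{(x,z)\in\mathbb C^2:\ P_b(x)=R_b(z)\text{ for all real }b\}$$

is a proper analytic subset of $\mathbb C^2$. It contains the graph $\{(\ell(z),z)\}$ of the holomorphic extension of $\ell$ to a connected neighborhood of $\mathbb R$. Let $\Gamma_0$ be the irreducible component that contains this graph. Let $(\xi,\zeta):Z\to\Gamma_0$ be its normalization, as in (F4). Neither $\xi$ nor $\zeta$ is constant.

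We claim that $\zeta$ is injective. Otherwise, the open mapping theorem gives uncountably many pairs $q\ne q'$ with $\zeta(q)=\zeta(q')$. For each such pair, $P_b(\xi(q))=P_b(\xi(q'))$ for all $b$. The fibers of $\zeta$ are countable, so (F4) implies $\xi(q)\ne\xi(q')$ for all but countably many of these pairs. The fibers of $\xi$ are also countable, so we obtain uncountably many different pairs $(\xi(q),\xi(q'))$. This contradicts Lemma A.5.

Thus $\Gamma_0$ is the graph of a holomorphic extension of $\ell$ to the domain $\Omega=\zeta(Z)$. Since $\Gamma_0$ is closed, $|\ell(z)|\to\infty$ whenever $z$ tends to a finite boundary point of $\Omega$.

Suppose that $z_0$ is such a point. On a small disc around $z_0$, extend $1/\ell$ by zero outside $\Omega$. The extension is continuous, and hence holomorphic by (F3). Its zeros are isolated, so $z_0$ is a pole of $\ell$. Then $\ell$ maps each punctured neighborhood of $z_0$ onto a set containing a punctured neighborhood of infinity. By Liouville's theorem, $R_0=P_0\circ\ell$ is unbounded near $z_0$. This is impossible because $R_0$ is entire. Hence $\Omega=\mathbb C$ and $\ell$ is entire.

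The function $P_0$ has the asymptotic values $0$ and $1$, so its order is at least one by (F1). The order of $P_0\circ\ell=R_0$ is at most two. By (F2), $\ell$ is a polynomial of degree at most two. As it is monotone on $\mathbb R$, it is affine. ∎

**Proof of Lemma A.7** Let $\mu=\mu_0$ almost surely. Then (a3) reads

$$\tilde\phi(s)\tilde p(x,s)=\phi(s)e^{is\mu_0-is\eta x}p(x,0).$$

Use this to compute both $\tilde\Lambda$ and $\tilde A$, and substitute into (a1) for $\tilde S$. The result is

$$\big|\tilde\phi(s+t)\phi(s)\chi(t-\eta s)\big|=\big|\tilde\phi(s)\tilde\phi(t)\phi(s+t)\,\mathbb Ee^{itm(y_0)-i\eta sy_0}\big|.$$

For real $\lambda$ and $r$, put $s=-\lambda r/\eta$ and $t=(1-\lambda)r$. Let $J_\lambda$ be the characteristic function of $\lambda y_0+(1-\lambda)m(y_0)$. Separating the Gaussian factors gives

$$|\chi(r)|N_\lambda(r)=|J_\lambda(r)|N^*_\lambda(r)e^{-Q(\lambda)r^2/2},$$

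where

$$Q(\lambda)=\sigma^2(1-\lambda)^2-2(\sigma^2-\tilde\sigma^2)\lambda(1-\lambda)/\eta.$$

Here $N_\lambda$ and $N^*_\lambda$ are products of $|\psi|$ and $|\tilde\psi|$ evaluated at multiples of $r$. Factors evaluated at zero equal one. Since $|J_\lambda|$, $N_\lambda$ and $N^*_\lambda$ are at most one, we have for any $\lambda,\nu$

$$|J_\lambda(r)|N^*_\lambda(r)N_\nu(r)e^{-Q(\lambda)r^2/2}\le|\chi(r)|N_\nu(r)\le e^{-Q(\nu)r^2/2}.$$

The polynomial $Q$ has degree at most two. It is not constant, since $Q(0)=\sigma^2$ and $Q(1)=0$. Hence, for every $\lambda$ with at most one exception, there is a $\nu$ with $Q(\nu)>Q(\lambda)$. For these $\lambda$, Lemmas A.1 and A.2 show that $\lambda+(1-\lambda)m'$ has no zero.

If $m'(x)=c\ne1$, this function vanishes at $x$ for $\lambda=c/(c-1)$. So $m'$ takes at most two values. By continuity it is constant. ∎

### A.3 Proofs of the main results

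**Proof of Theorem 3.1** Independence gives $\phi(t)\,\mathbb E[ue^{ity_1}]=-i\phi'(t)\chi(t)$. This determines the continuous function $\mathbb E[ue^{ity_1}]$ on a dense set. It therefore determines $\tau$.

By Assumption S, $\mathbb E[\mu\mid y_0=y]=\mathbb E[\mu\mid y_1=y]$ almost everywhere. The left side is $\mathbb E[y_1\mid y_0=y]-m(y)$. The right side is $y-\mathbb E[m(y_0)\mid y_1=y]-\tau(y)$. This proves (2).

The difference $h$ of two integrable solutions satisfies $h(y_1)=\mathbb E[h(y_0)\mid y_1]$. Also $h(y_1)\sim h(y_0)$. Equality thus holds in the conditional Jensen inequality for the strictly convex function $\sqrt{1+x^2}$, so $h(y_1)=h(y_0)$ almost surely. Given $(y_0,\mu)$, the variable $y_1$ has an almost everywhere positive density. Hence $h$ is constant almost everywhere. ∎

**Proof of Proposition 3.2** Let $\sigma$ be the smallest standard deviation among the components. Then $w$ is a finite mixture of normal distributions and point masses, so U1 and U3 hold. Write $\psi=\psi_0+\psi_1$. Here $\psi_0(t)=\sum_{k=1}^n\pi_ke^{ia_kt}$ with $\pi_k>0$ and distinct $a_k$, while $\psi_1$ and all its derivatives vanish at infinity.

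The Vandermonde matrix of the $ia_k$ is invertible. Hence $\max_{j<n}|\psi^{(j)}(t)|$ is bounded away from zero for large $|t|$. Each derivative of $\psi$ is bounded. So on every sufficiently distant interval $I$ of a fixed small length, the real or imaginary part of some $\psi^{(j)}$, $j<n$, is bounded away from zero, uniformly in $I$.

If a real function satisfies $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, then the set $\{|g|\le\epsilon\}$ in that interval has measure at most $C_j(\epsilon/c)^{1/j}$ (Carbery, Christ and Wright, 1999). It follows that $\int_I|\psi|^{-\theta}\le C$ for $\theta<1/n$. On the remaining compact set, the analytic function $\psi$ has finitely many zeros, each of finite order. Reducing $\theta$ if necessary gives U2. ∎

**Proof of Theorem 3.3** Put $h=\tilde m-m$. For all sufficiently small $|s|$,

$$W_s(x)=\frac{\phi(s)p(x,s)}{\tilde\phi(s)\tilde p(x,s)}$$

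is a quotient of two entire functions of order at most two, neither identically zero. Both $p(\cdot,0)$ and $\tilde p(\cdot,0)$ equal the positive density of $y_0$. Thus $W_s\to1$ uniformly on each compact interval $I$ as $s\to0$.

By (a3) and continuity in $s$, we have $ish(x)=\log W_s(x)$ for almost every $x\in I$ and all small $|s|$, with the principal logarithm. So $h$ agrees almost everywhere with a real-analytic function, which we also denote by $h$. On $\mathbb R$ we then have $e^{ish}=W_s$ for all small $|s|$.

It follows that $h'=W_s'/(isW_s)$ extends meromorphically to $\mathbb C$, and the extension does not depend on $s\ne0$. Any pole is simple. If its residue is $a$, then $isa$ is a nonzero integer for every small $s\ne0$, which is impossible. Hence $h$ is entire.

The entire function $e^{ish}=W_s$ is a quotient of entire functions of order at most two, so its order is at most two. By Hadamard's theorem, $h$ is a polynomial of degree at most two. Assumption M1 excludes degree two. ∎

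**Proof of Theorem 3.4** Let $S,\tilde S\in\mathcal S$ be equivalent. By Theorem 3.3 and M2, $\tilde m(y)=m(y)+\eta y$ for some $\eta$.

[Step 1] Suppose $\eta=0$. Then (a3) gives $\tilde\phi(b)\tilde A(t,b)=\phi(b)A(t,b)$. Combine this with (a5), which also holds for $\eta=0$. Near the origin, $r=\phi/\tilde\phi$ then satisfies

$$r(s+t)=r(s)r(t).$$

Both errors have mean zero, so $r'(0)=0$ and $r=1$ near zero. By U3, $\phi$ and $\tilde\phi$ are entire, and hence $\phi=\tilde\phi$. Their real zeros are isolated, so (a4) and continuity give $\Lambda=\tilde\Lambda$. Therefore $S=\tilde S$.

[Step 2] Suppose $\eta\ne0$. By Lemma A.4 we may label the structures so that $S$ has Property R. Lemma A.6 applies if $\mu$ is not degenerate, and Lemma A.7 applies if it is. In either case $m(y)=\rho y$ and $\tilde m(y)=\tilde\rho y$, with $\rho\neq\tilde\rho$. By M1, $|\rho|<1$ and $|\tilde\rho|<1$.

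[Step 3] The rest is the classical differencing argument (Kagan, Linnik and Rao, 1973). Put $\alpha=\mu/(1-\rho)$. Given $\mu$, the characteristic function $\gamma$ of $y_0-\alpha$ satisfies $\gamma(t)=\phi(t)\gamma(\rho t)$. Hence $\gamma(t)=\prod_{k\ge0}\phi(\rho^kt)$, which does not depend on $\mu$ and is smooth. Writing $\phi_\alpha$ for the characteristic function of $\alpha$, we obtain

$$\mathbb Ee^{iay_0+iby_1}=\phi_\alpha(a+b)\,\gamma(a+\rho b)\,\phi(b). \tag{a9}$$

Equate this with the corresponding expression for $\tilde S$, and take logarithms near the origin. Then take finite differences in the directions $(1,-1)$, $(-\tilde\rho,1)$ and $(1,0)$. They remove every term except $\log\gamma(a+\rho b)$. On that term they act as differences whose steps are multiples of $1-\rho$, $\rho-\tilde\rho$ and $1$, all nonzero.

Hence $\log\gamma$ is a polynomial of degree at most two near zero, and so is $\log\phi$. Since $\phi$ is entire, $u$ is normal. By symmetry, $\tilde u$ is normal.

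We have shown that two distinct equivalent structures in $\mathcal S$ are both linear normal. Conversely, the next proof constructs a continuum of structures equivalent to any given linear normal structure. ∎

**Proof of Proposition 4.2** By Steps 1–3 above, only linear normal structures need to be considered. Put $v=\mathrm{var}(u)/(1-\rho^2)=\delta/(1-\rho)$. Then (a9) becomes

$$\mathbb Ee^{iay_0+iby_1}=\phi_\alpha(a+b)\exp\{-v(a+b)^2/2+\delta ab\}. \tag{a10}$$

Setting $b=-a$ shows that equivalence requires $\tilde\delta=\delta$. Given this, equivalence holds if and only if

$$\phi_{\tilde\alpha}(t)=\phi_\alpha(t)e^{(\tilde v-v)t^2/2},\qquad\tilde v=\delta/(1-\tilde\rho).$$

The right side is a characteristic function exactly when $\tilde v-v\le\omega^2$. The largest variance $\omega^2$ is finite because $\phi_\alpha$ is nonzero near the origin, and it is attained by Lévy's continuity theorem. The inequality $\tilde v-v\le\omega^2$ is the same as $\tilde\rho\le\bar\rho$. Each admissible $\tilde\rho$ determines the error variance and the law of $\tilde\alpha$, and hence the structure. ∎

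**Proof of Corollary 3.5** For a linear normal structure, write $ab=\{(a+b)^2-(a-b)^2\}/4$ in (a10). This shows that $y_1-y_0$ is $\mathcal N(0,2\delta)$ and independent of $\bar y=(y_0+y_1)/2$. It also shows that $\bar y$ is $\alpha$ plus an independent $\mathcal N(0,v-\delta/2)$ variable.

Conversely, let $S\in\mathcal S$, and suppose that $y_1-y_0$ is normal and independent of $\bar y$. Its variance is positive by U1; call it $2\delta$. Its mean is zero, because $\bar y+(y_1-y_0)/2$ and $\bar y-(y_1-y_0)/2$ have the same distribution. By (1) and U1, $\bar y\sim\alpha+\sigma\varepsilon/2$ for some $\alpha$ independent of $\varepsilon$.

Choose $\rho\in(-1,1)$ with $\delta/(1-\rho)-\delta/2=\sigma^2/4$. The linear normal structure with slope $\rho$, error variance $\delta(1+\rho)$ and fixed effect $(1-\rho)\alpha$ is then equivalent to $S$. By Theorem 3.4, $S$ is linear normal and is not identified. ∎

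**Proof of Theorem 4.1** By Theorem 3.3 and M2, $\tilde m(y)=m(y)+\eta y$. If $\eta\ne0$, Lemma A.4 shows that one of $m$ and $\tilde m$ is real analytic. Then both are, contrary to the hypothesis. ∎
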